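\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The Sharp Waiting Time for Concavity of\\ Tsallis Entropy Power along Heat Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun proved that, for $1<q<3$, the Tsallis entropy power of a probability measure on $\R^d$ becomes concave along the heat flow after a time that does not depend on the measure. We determine how far this result can be improved. For $1<q\le3$ and every $d$, the optimal time is the inflection time of the heat kernel, and it is attained only by point masses. For $q>3$, each measure still has a finite waiting time, but there is no uniform one. Among measures of total variance at most $V$, the worst waiting time is then the larger of the heat-kernel time and a quantity of order $V/d^2$, with constants depending only on $q$. The proofs use an extension of Costa's concavity theorem to every order $q>1$: the R\'enyi entropy power of the output of a Gaussian channel, raised to the exponent $1/q$, is concave in the signal-to-noise ratio. This exponent is optimal in every dimension.
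\end{abstract}

\section{Introduction}

Adding Gaussian noise to a random vector raises its entropy, and several basic inequalities of information theory describe how fast this happens. The de Bruijn identity equates the rate with the Fisher information, Stam's inequality controls the reciprocal of that information \cite{stam}, and Costa's theorem says that the entropy power is a concave function of the noise variance \cite{costa,villani}. In the last two statements the Gaussian law is extremal, so each can be read as a comparison between a general heat flow and the heat kernel.

The corresponding theory for Tsallis and R\'enyi entropies is more recent. The signs of their first few time derivatives were studied on the line in \cite{hung,wyg}. Sun \cite{sun} proved that the Tsallis entropy $S_q$ is concave along the heat flow in every dimension for $1\le q\le3$, and that this fails for $q>3$. He also considered the entropy power $N_{q,\mu}=\exp(\mu S_q/d)$. When $q>1$, this functional can be convex at small times. Sun showed that for $1<q<3$ it is concave after an explicit time $T_{d,q,\mu}$, whatever the initial probability measure.

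The heat kernel gives a lower bound for any such time, and the two bounds never agree. For $d=1$ and $q=2$ they differ by a factor of nine. As $q\uparrow3$, the upper bound diverges while the lower bound stays finite. This leaves open what the correct time is, whether a uniform time exists at $q=3$, and what happens for larger $q$.

We answer these questions. For $1<q\le 3$ the heat kernel is the last solution to become concave, so the optimal time is
\begin{equation}\label{eq:tstar}
t_*=\frac{q^{-1/(q-1)}}{4\pi}\left(\frac{\mu}{d(q-1)+2}\right)^{\frac{2}{d(q-1)}} .
\end{equation}
The optimal time is thus finite up to and including $q=3$. For every $q>3$ it is infinite. In that range we construct densities of total variance at most $V$ for which concavity fails at time $c_qV/d^2$, and we prove that for all measures of variance at most $V$ it holds after time $\max\{t_*,5qV/d^2\}$.

\paragraph{The SOS framework and conditional moments}
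The argument of \cite{sun} has two steps. Sum-of-squares (SOS) identities bound the scale-invariant quotient $UU''/(U')^2$ from below, where $U(t)$ is the integral of the $q$-th power of the solution. Young's inequality then bounds $U$ by its value for the heat kernel. This argument cannot give \eqref{eq:tstar} even with optimal constants, because the heat kernel does not minimize the quotient (Remark~\ref{rem:notmin}). One has to show that any loss in the first step is repaid in the second.

We do this through one parameter $\kappa\in[0,1)$, a weighted mean square error for estimating the initial position from the current one. An exact formula for $(\log U)''$ in terms of conditional moments shows that, for small $\kappa$, the loss is at most quadratic in $\kappa$, while the gain is at least linear. Larger values of $\kappa$ are handled by a family of SOS identities joining the two used in \cite{sun}. Together the two estimates cover every $\kappa$ when $q\le3$.

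\paragraph{Meaning and consequences of the results}
For $1<q\le3$ we prove that the reciprocal of the $q$-Fisher information grows at least as fast along any heat flow as along the heat kernel. The same statement at $q=1$ is Costa's theorem. For $q>3$ the comparison remains valid up to a signal-to-noise ratio (SNR) per coordinate proportional to $d$. So in high dimension the restriction $q\le3$ matters only at very large SNR. The formula for $(\log U)''$ also gives a version of Costa's theorem for the R\'enyi entropy of every order $q>1$, as a function of the SNR and with the optimal exponent.

\paragraph{Earlier work and scope}
The closest work is \cite{sun}, from which we take the variable $u_t=\phi_t^{q/2}$, the integral identities for it, and a one-dimensional example. Wu, Yu and Guo \cite{wyg} proved that $e^{h_q}$ is concave in time on the line for $q\le\frac32+\sqrt2$, where $h_q$ is the R\'enyi entropy. Wu and Yu \cite{wy26} proved that $e^{\beta h_q/d}$ is concave in time for $1\le q<2$ and $0<\beta\le2(2-q)$ in every dimension, and extended this and the concavity of $S_q$ to manifolds under curvature conditions. For $q>1$ these results are constant lower bounds for the quotient above. For $q\ne1$, the usual R\'enyi entropy power is not concave in time in general \cite{wy25}; Savar\'e and Toscani \cite{st} obtain concavity of a suitable power along a nonlinear diffusion.

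Several ideas used here come from elsewhere. Conditional covariances were used to prove Costa's theorem in \cite{gsv}; see also \cite{pp}. The relation between derivatives and conditional cumulants in Gaussian noise is standard \cite{dps}, and Hung \cite{hungLY} derived fourth-order Li--Yau inequalities from the representation formula. The monotonicity of $t^{d(q-1)/2}U(t)$ is a case of the heat-flow monotonicity of \cite{bct,bcct}. Our second-order formula was found by expanding the $q$-th power for integer $q$, a device borrowed from \cite{bct}, although the proof below is direct. For $q>3$ we obtain the exact order in $d$ and $V$, but not the best dependence of the constants on $q$.

\paragraph{Notation}
The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\mathrm{Id}$ is the identity matrix. A prime on a function of time is a time derivative. The total variance of a probability measure $\nu$ with mean $\bar y$ is $\Var(\nu)=\int\|y-\bar y\|^2\nu(dy)$. The Shannon entropy is denoted by $H$.

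\paragraph{Organization}
The results are stated in Section~\ref{sec:main}. Section~\ref{sec:ibp} supplies the regularity needed for general initial measures. Section~\ref{sec:second} contains the second-derivative estimates and the proof of the R\'enyi theorem. The waiting times are determined in Section~\ref{sec:wait}, and Section~\ref{sec:concl} concludes.

\section{Problem Set Up and Main Results}\label{sec:main}

Let $\phi_0$ be a Borel probability measure on $\R^d$. Put $p_t(x)=(4\pi t)^{-d/2}e^{-\|x\|^2/(4t)}$ and $\phi_t=\phi_0*p_t$, so that $\partial_t\phi_t=\Delta\phi_t$. Except in Remark~\ref{rem:smallq}, we assume $q>1$. We write
\[
m=\frac{d(q-1)}2,\qquad K=q^{-d/2}(4\pi)^{-m},\qquad\text{so that}\qquad \int p_t^q\,dx=Kt^{-m}.
\]
For a density $\rho$ and $\mu>0$, the Tsallis entropy, its entropy power, the $q$-Fisher information and the R\'enyi entropy are
\[
S_q(\rho)=\frac{1-\int\rho^q dx}{q-1},\quad
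N_{q,\mu}(\rho)=e^{\frac\mu dS_q(\rho)},\quad
I_q(\rho)=\frac4q\int\|\nabla\rho^{q/2}\|^2dx,\quad
h_q(\rho)=\frac{\log\int\rho^qdx}{1-q}.
\]

\begin{definition}[Waiting time]
With the convention $\inf\emptyset=\infty$, set
\[
\tau_{q,\mu}(\phi_0)=\inf\Big\{t_1\ge0:\ \frac{d^2}{dt^2}N_{q,\mu}(\phi_t)\le0\ \text{ for all }t>t_1\Big\}.
\]
\end{definition}

Since $\frac{d}{dt}S_q(\phi_t)=I_q(\phi_t)$ (see Proposition~\ref{prop:ibp}), we have
\begin{equation}\label{eq:N2}
\frac{d^2}{dt^2}N_{q,\mu}(\phi_t)=\frac\mu d\,N_{q,\mu}(\phi_t)\,I_q(\phi_t)^2\left[\frac\mu d-\frac{d}{dt}\frac1{I_q(\phi_t)}\right].
\end{equation}

\begin{example}[{Heat kernel, \cite[Example 7]{sun}}]\label{ex:kernel}
Here $I_q(p_t)=\frac d2Kt^{-m-1}$, so
\[
\frac{d}{dt}\frac1{I_q(p_t)}=\frac{2(m+1)}{dK}\,t^m=\frac\mu d\Big(\frac t{t_*}\Big)^m,
\qquad t_*=\Big(\frac{\mu K}{d(q-1)+2}\Big)^{1/m}.
\]
This is the time in \eqref{eq:tstar}. A point mass has waiting time $t_*$, and the density $p_\varepsilon$ has waiting time $t_*-\varepsilon$ for $0<\varepsilon<t_*$.
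\end{example}

The time $T_{d,q,\mu}$ of \cite[Theorem 6]{sun} is given by the same formula, with the denominator $d(q-1)+2$ replaced by $d(q-1)+2(2-q)$ for $1<q\le2$ and by $d(3-q)$ for $2\le q<3$.

\paragraph{The sharp waiting time}

\begin{theorem}\label{thm:sharp}
Let $d\ge1$ and $1<q\le3$. For every probability measure $\phi_0$ and every $t>0$,
\begin{equation}\label{eq:comp}
\frac{d}{dt}\frac1{I_q(\phi_t)}\ \ge\ \frac{d}{dt}\frac1{I_q(p_t)},
\end{equation}
and the inequality is strict unless $\phi_0$ is a point mass. Hence, for every $\mu>0$,
\[
\tau_{q,\mu}(\phi_0)\le t_*,
\]
with equality exactly for point masses.
\end{theorem}

By Example~\ref{ex:kernel}, the bound remains optimal among smooth densities. Integrating \eqref{eq:comp} in time gives an inequality of Stam type.

\begin{corollary}\label{cor:stam}
For $1<q\le3$, every probability measure $\phi_0$ and all $r,t>0$,
\[
\frac1{I_q(\phi_r*p_t)}\ge\frac1{I_q(\phi_r)}+\frac1{I_q(p_t)}.
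\]
\end{corollary}

\paragraph{Beyond the endpoint $q=3$}

\begin{theorem}\label{thm:large}
Let $q>3$. There is a constant $c_q>0$, depending only on $q$, such that the following hold for all $d\ge1$, $\mu>0$ and $V>0$.
\begin{itemize}
\item[(i)] Every probability measure $\phi_0$ has $\tau_{q,\mu}(\phi_0)<\infty$.
\item[(ii)] If $\Var(\phi_0)\le V$, then \eqref{eq:comp} holds for all $t\ge5qV/d^2$. In particular $\frac{d^2}{dt^2}S_q(\phi_t)<0$ at these times.
\item[(iii)] There is a positive Schwartz density $\phi_0$ with $\Var(\phi_0)\le V$ and $\frac{d^2}{dt^2}S_q(\phi_t)>0$ at $t=c_qV/d^2$.
\end{itemize}
Consequently,
\begin{equation}\label{eq:twosided}
\max\Big\{t_*,\frac{c_qV}{d^2}\Big\}\ \le\sup_{\Var(\phi_0)\le V}\tau_{q,\mu}(\phi_0)\ \le\ \max\Big\{t_*,\frac{5qV}{d^2}\Big\}.
\end{equation}
\end{theorem}

The supremum in \eqref{eq:twosided} equals $t_*$ when $V\le d^2t_*/(5q)$, and it tends to infinity with $V$. The condition in (ii) says that $V/(2dt)$, the SNR per coordinate at variance $V$, is at most $d/(10q)$.

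\paragraph{Concavity of R\'enyi entropy power}
Both theorems depend on the following result, which needs no upper restriction on $q$.

\begin{theorem}\label{thm:renyi}
Let $d\ge1$, $q>1$ and $\theta>0$. The function
\[
F_\theta(t)=t^{1-\theta}\exp\Big(\frac{2\theta}{d}h_q(\phi_t)\Big)
\]
is concave on $(0,\infty)$ for every probability measure $\phi_0$ if and only if $\theta\le1/q$. Equivalently, with $Z$ a standard Gaussian vector, the function
\[
f_\theta(\gamma)=\exp\Big(\frac{2\theta}{d}h_q(\sqrt\gamma\,X+Z)\Big)
\]
is concave on $(0,\infty)$ for every random vector $X$ independent of $Z$ if and only if $\theta\le1/q$.
\end{theorem}

At $q=\theta=1$, the concavity statements become the two usual forms of Costa's theorem.

\paragraph{Nonlinear transform and normalization}
As in \cite{sun}, let $u=u_t=\phi_t^{q/2}$ and $\delta=2/q-1\in(-1,1)$. The chain rule gives
\begin{equation}\label{eq:u}
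\partial_tu=\Delta u+\delta\frac{\|\nabla u\|^2}{u}.
\end{equation}
We keep the notation of that paper:
\begin{gather*}
U=\int u^2dx,\qquad G=\int\|\nabla u\|^2dx,\qquad D=\int(\Delta u)^2dx,\\
A=\int\Delta u\frac{\|\nabla u\|^2}{u}dx,\qquad B=\int\frac{\|\nabla u\|^4}{u^2}dx,\qquad T=\int\frac{\nabla^2u(\nabla u,\nabla u)}{u}dx.
\end{gather*}
We also introduce
\[
W=\frac{U}{Kt^{-m}},\qquad \Lambda=m\frac{UU''}{(U')^2}.
\]
For the heat kernel, $W=1$ and $\Lambda=m+1$. In general $I_q(\phi_t)=-U'/(q-1)$, and therefore
\begin{equation}\label{eq:ratio}
\frac{d}{dt}\frac1{I_q(\phi_t)}=\frac{2\Lambda}{d\,U}=\frac{\Lambda}{(m+1)W}\,\frac{d}{dt}\frac1{I_q(p_t)}.
\end{equation}
So \eqref{eq:comp} is the inequality $\Lambda\ge(m+1)W$.

\section{Verification of Differentiation and Integration by Parts}\label{sec:ibp}

Because $\phi_0$ may have no moments, we first check that the calculations are legitimate. Let $\mathcal P$ be the algebra of polynomials in the ratios $\partial^\alpha\phi_t/\phi_t$, where $\alpha$ ranges over spatial multi-indices. It is closed under spatial differentiation and, by the heat equation, under $\partial_t$. It contains each $\partial^\alpha u/u$, and each derivative of positive order of
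\[
\ell=\log\phi_t.
\]
Estimates like the following one appear in \cite{sun,wyg}.

\begin{lemma}\label{lem:dom}
For $F\in\mathcal P$ and $0<a<b$, there is a constant $C$ such that $|F|\phi_t^q\le C\phi_b$ on $\R^d$ for all $t\in[a,b]$.
\end{lemma}

\begin{proof}
Write $\partial^\alpha p_t=Q_{\alpha,t}\,p_t$ with $Q_{\alpha,t}$ a polynomial. For each $r>1$, the function $|Q_{\alpha,t}|^rp_t$ is bounded, uniformly in $t\in[a,b]$. By H\"older's inequality,
\[
|\partial^\alpha\phi_t|\le\big(\phi_0*(|Q_{\alpha,t}|^rp_t)\big)^{1/r}\phi_t^{1-1/r}\le C\phi_t^{1-1/r}.
\]
If $F$ is a monomial with $n$ factors, choose $r$ with $n/r\le q-1$. Since $\phi_t\le(4\pi a)^{-d/2}$, we get $|F|\phi_t^q\le C\phi_t$. Finally, $p_t\le(b/a)^{d/2}p_b$.
\end{proof}

Denote the average under the escort density $\phi_t^q/U$ by
\[
\av F=\frac1U\int F\phi_t^q\,dx,
\]
and the corresponding variance and covariance by $\Var_q$ and $\Cov_q$.

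\begin{proposition}\label{prop:ibp}
The function $U$ is smooth on $(0,\infty)$. For $F\in\mathcal P$ and any vector field $\mathbf X$ with components in $\mathcal P$,
\begin{equation}\label{eq:rules}
\frac{d}{dt}\av F=\av{\partial_tF}+q\Cov_q(F,\partial_t\ell),\qquad
\av{\operatorname{div}\mathbf X}=-q\av{\mathbf X\cdot\nabla\ell}.
\end{equation}
Moreover, the following identities of \cite{sun} hold for every probability measure $\phi_0$:
\begin{equation}\label{eq:sun}
U'=-2(1-\delta)G,\qquad U''=4(1-\delta)(D+\delta A),\qquad \int\|\nabla^2u\|^2dx=D,\qquad A=B-2T.
\end{equation}
In particular $\frac d{dt}S_q(\phi_t)=I_q(\phi_t)>0$, and
\begin{equation}\label{eq:LamD}
\Lambda=\frac{m\,U(D+\delta A)}{(1-\delta)G^2}=\frac{d\,U(D+\delta A)}{2(1+\delta)G^2}.
\end{equation}
\end{proposition}

\begin{proof}
Every space or time derivative of $F\phi_t^q$ lies in $\phi_t^q\mathcal P$. Lemma~\ref{lem:dom} therefore allows repeated differentiation under the integral sign. It also shows that $F\phi_t^q\in W^{1,1}(\R^d)$, so its spatial derivatives integrate to zero. This proves \eqref{eq:rules}.

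The vector fields
\[
u\nabla u,\qquad \partial_tu\,\nabla u,\qquad \nabla^2u\,\nabla u-\Delta u\,\nabla u,\qquad \frac{\|\nabla u\|^2}{u}\nabla u
\]
have components in $\phi_t^q\mathcal P$, so their divergences integrate to zero. With \eqref{eq:u}, the first two give $U'=-2(1-\delta)G$ and $G'=-2(D+\delta A)$. The other two give the last two identities in \eqref{eq:sun}. The remaining claims follow from $q-1=(1-\delta)/(1+\delta)$ and $G>0$.
\end{proof}

We also need to know how $W$ behaves at large times.

\begin{lemma}\label{lem:W}
For every $\phi_0$, we have $W(t)\to1$ as $t\to\infty$. If $\Var(\phi_0)\le V$, then $W(t)\ge e^{-qV/(4t)}$ for all $t>0$.
\end{lemma}

\begin{proof}
By scaling and Minkowski's inequality,
\[
\big|W(t)^{1/q}-1\big|\le\frac1{\|p_1\|_{L^q}}\int\big\|p_1(\cdot-y/\sqrt t)-p_1\big\|_{L^q}\,\phi_0(dy),
\]
which tends to zero by dominated convergence. For the second claim, translate $\phi_0$ to have mean zero. Jensen's inequality for the exponential then gives $\phi_t\ge e^{-V/(4t)}p_t$.
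\end{proof}

\section{Estimation of the Second-Order Temporal Derivative of $\log\int u_t^2dx$}\label{sec:second}

Fix $t$ and $x$, and let $Y$ have the posterior law $p_t(x-y)\phi_0(dy)/\phi_t(x)$, with expectation $\mathbb E_x$. This law has all exponential moments. Set
\[
\xi=\frac{Y-\mathbb E_xY}{\sqrt{2t}},\qquad M=\mathbb E_x[\xi\otimes\xi],\qquad v=\mathbb E_x\|\xi\|^4-\big(\mathbb E_x\|\xi\|^2\big)^2.
\]
The matrix $M$ is positive semidefinite and $v\ge0$. For $h\in\R^d$,
\[
\ell(x+h)-\ell(x)=-\frac{2x\cdot h+\|h\|^2}{4t}+\log\mathbb E_x\,e^{h\cdot Y/(2t)}.
\]
The last term is a cumulant generating function, and the joint cumulant of $\xi_i,\xi_i,\xi_j,\xi_j$ is $\mathbb E_x[\xi_i^2\xi_j^2]-M_{ii}M_{jj}-2M_{ij}^2$. Hence
\begin{equation}\label{eq:cum}
2t\,\nabla^2\ell=M-\mathrm{Id},\qquad 4t^2\,\Delta^2\ell=v-2\|M\|^2.
\end{equation}
The parameter mentioned in the introduction is
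\[
\kappa=\kappa(t)=\frac1d\av{\tr M}\ge0.
\]
The posterior law has the same null sets as $\phi_0$. So $\kappa(t)>0$ for all $t$, unless $\phi_0$ is a point mass.

\begin{proposition}[Conditional-moment identity]\label{prop:id}
For every $q>1$,
\begin{equation}\label{eq:id}
t(\log U)'=-m(1-\kappa),\qquad t^2(\log U)''=m\Big(1-2\kappa+\frac{\kappa^2}q+R\Big),
\end{equation}
where
\begin{equation}\label{eq:R}
R=\frac1{qd}\av{\|M-\kappa\,\mathrm{Id}\|^2}+\frac{q-1}{2d}\Var_q(\tr M)+\frac{q-1}{2qd}\av v\ \ge0.
\end{equation}
Consequently $\kappa<1$ and
\begin{equation}\label{eq:Lamk}
\Lambda=m+1-\frac{q-1}{q}\,\frac{\kappa^2}{(1-\kappa)^2}+\frac{R}{(1-\kappa)^2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $w=\Delta\ell$ and $g=\|\nabla\ell\|^2$. The heat equation and Bochner's formula give
\[
\partial_t\ell=w+g,\qquad \partial_tw=\Delta w+2\|\nabla^2\ell\|^2+2\nabla w\cdot\nabla\ell.
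\]
Apply \eqref{eq:rules} to the fields $\nabla\ell$, $\nabla w$ and $w\nabla\ell$:
\begin{equation}\label{eq:three}
\av w=-q\av g,\qquad \av{\Delta w}=-q\av{\nabla w\cdot\nabla\ell},\qquad \av{w^2}+\av{\nabla w\cdot\nabla\ell}=-q\av{wg}.
\end{equation}
The first relation gives $(\log U)'=q\av{w+g}=(q-1)\av w$. Since $2t\av w=d(\kappa-1)$ by \eqref{eq:cum}, this is the first identity in \eqref{eq:id}. As $U'<0$, it implies $\kappa<1$.

The three relations together give $q\Cov_q(w,g)=\frac1q\av{\Delta w}-\Var_q(w)$. Therefore
\begin{align*}
\frac d{dt}\av w
&=\Big(1-\frac2q\Big)\av{\Delta w}+2\av{\|\nabla^2\ell\|^2}+q\Var_q(w)+q\Cov_q(w,g)\\
&=2\av{\|\nabla^2\ell\|^2}+(q-1)\Var_q(w)+\frac{q-1}q\av{\Delta^2\ell}.
\end{align*}
Substituting \eqref{eq:cum}, we obtain
\begin{align*}
4t^2\frac d{dt}\av w
&=2\av{\|M-\mathrm{Id}\|^2}+(q-1)\Var_q(\tr M)+\frac{q-1}q\av{v-2\|M\|^2}\\
&=2d-4d\kappa+\frac2q\av{\|M\|^2}+(q-1)\Var_q(\tr M)+\frac{q-1}q\av v.
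\end{align*}
Because $\av{\|M\|^2}=d\kappa^2+\av{\|M-\kappa\,\mathrm{Id}\|^2}$, the right side equals $2d(1-2\kappa+\kappa^2/q+R)$. Multiplying by $(q-1)/4$ gives the second identity in \eqref{eq:id}. Finally, \eqref{eq:Lamk} follows from $\Lambda=m+m(\log U)''/((\log U)')^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
We have $F_\theta=t^{1-\theta}U^{-\theta/m}$. By \eqref{eq:id},
\begin{equation}\label{eq:logF}
t(\log F_\theta)'=1-\theta\kappa,\qquad t^2(\log F_\theta)''=-1+2\theta\kappa-\frac{\theta\kappa^2}q-\theta R.
\end{equation}
It follows that
\begin{equation}\label{eq:F2}
t^2\frac{F_\theta''}{F_\theta}=\theta\Big[\Big(\theta-\frac1q\Big)\kappa^2-R\Big].
\end{equation}
This is nonpositive when $\theta\le1/q$.

For the converse, take first $d=1$ and let $\phi_0$ be uniform on $\{-1,1\}$. The posterior mean is $b=\tanh(x/(2t))$, and
\[
M=\frac{1-b^2}{2t},\qquad v=\frac{b^2(1-b^2)}{t^2}.
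\]
Using $|b|\le|x|/(2t)$, the bound $\phi_t^{q-1}\le(4\pi t)^{-m}$ and Lemma~\ref{lem:W}, we find that as $t\to\infty$,
\[
\av{b^2}\le\frac{(4\pi t)^{-m}}{4t^2\,WKt^{-m}}\int x^2\phi_t\,dx=O(t^{-1}).
\]
Hence $2t\kappa\to1$, while $\Var_q(M)$ and $\av v$ are $O(t^{-3})$. So
\begin{equation}\label{eq:binary}
R/\kappa^2\to0\qquad\text{as }t\to\infty.
\end{equation}
For the uniform law on $\{-1,1\}^d$, both $\log U$ and $m$ are multiplied by $d$. By \eqref{eq:id}, $\kappa$ and $R$ are unchanged, and \eqref{eq:binary} still holds. If $\theta>1/q$, then \eqref{eq:F2} is positive for all large $t$.

If $X$ has law $\phi_0$, then $\phi_t$ is the density of $X+\sqrt{2t}\,Z$. By scaling, $F_\theta(t)=2^\theta t\,f_\theta(1/(2t))$, so $F_\theta''(t)=2^{\theta-2}t^{-3}f_\theta''(1/(2t))$. The two formulations are therefore equivalent.
\end{proof}

The theorem quantifies the gain in Young's inequality $W\le1$.

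\begin{corollary}\label{cor:gain}
For every $q>1$ and $t>0$, we have $W\le(1-\kappa/q)^{qm}\le e^{-m\kappa}$.
\end{corollary}

\begin{proof}
The function $F=tW^{-1/(qm)}$ is a positive constant multiple of $F_{1/q}$, so it is concave. By Lemma~\ref{lem:W}, $F(t)/t\to1$, and hence $F'\ge1$ everywhere. By \eqref{eq:logF}, $F'=W^{-1/(qm)}(1-\kappa/q)$.
\end{proof}

\begin{remark}[The heat kernel does not minimize $\Lambda$]\label{rem:notmin}
For every $d\ge1$ and $q>1$, equations \eqref{eq:Lamk} and \eqref{eq:binary} show that the uniform law on $\{-1,1\}^d$ has $\Lambda<m+1$ at all large times. So Theorem~\ref{thm:sharp} cannot be obtained by combining $W\le1$ with a constant lower bound for $\Lambda$.
\end{remark}

The lower bound for $\Lambda$ contained in \eqref{eq:Lamk} deteriorates as $\kappa\to1$. The next two propositions replace it there, the first for $q\le3$ and the second for $q>3$.

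\begin{proposition}[Lower bound for $q\le3$]\label{prop:sos}
Let $1<q\le3$, and let $s=(1+\sqrt{1+3\delta})/3\in[\frac13,1)$, so that $\delta=3s^2-2s$. Then
\begin{equation}\label{eq:far}
\Lambda\ \ge\ \frac{(d(1-s)+s)(1+s)^2}{2(1+\delta)}\ \ge\ m+1-mz_q,\qquad z_q:=\frac{2(1-s)}{1+3s}.
\end{equation}
\end{proposition}

\begin{proof}
Put $E_s=\nabla^2u-s\,\nabla u\otimes\nabla u/u$. By \eqref{eq:sun},
\begin{align*}
s\int\|E_s\|^2dx+(1-s)\int(\tr E_s)^2dx
&=s(D-2sT+s^2B)+(1-s)(D-2sA+s^2B)\\
&=D+s^2(B-2T)-2s(1-s)A=D+\delta A.
\end{align*}
The cases $s=1$ and $s=\frac13$ of this identity are \cite[Propositions 14 and 16]{sun}. Now $\|E_s\|^2\ge(\tr E_s)^2/d$ and $\int u\tr E_s\,dx=-(1+s)G$. By Cauchy--Schwarz,
\[
D+\delta A\ge\Big(1-s+\frac sd\Big)(1+s)^2\frac{G^2}{U}.
\]
With \eqref{eq:LamD}, this gives the first inequality.

For the second, use $1-\delta=(1-s)(1+3s)$, $1+\delta=1-2s+3s^2$ and $2(1+\delta)m=d(1-\delta)$ to get
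\begin{align*}
2(1+\delta)(m+1)-(d(1-s)+s)(1+s)^2&=(1-s)^2(sd+2-s)\\
&\le2d(1-s)^2=2(1+\delta)\,mz_q.\qedhere
\end{align*}
\end{proof}

\begin{proposition}[Lower bound for $q>3$]\label{prop:large}
Let $q>3$. Then
\begin{equation}\label{eq:harnack}
\Lambda\ge m-\frac{q-2}{1-\kappa}.
\end{equation}
If in addition $\Var(\phi_0)\le V$, then
\begin{equation}\label{eq:CR}
\frac1{1-\kappa}\le q\Big(1+\frac{V}{2dt}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Comparing \eqref{eq:sun} with \eqref{eq:id} gives
\begin{equation}\label{eq:kG}
m(1-\kappa)=2t(1-\delta)\frac GU,\qquad\text{that is,}\qquad 1-\kappa=\frac{2t}{qd}\cdot\frac{4G}U.
\end{equation}
By \eqref{eq:cum}, $\nabla^2\ell\succeq-\mathrm{Id}/(2t)$, which is the Euclidean case of Hamilton's estimate \cite{hamilton}. Since $\nabla^2u=\nabla u\otimes\nabla u/u+\frac q2u\nabla^2\ell$, we get $T\ge B-\frac q{4t}G$. Hence $A=B-2T\le\frac q{2t}G-B$. Cauchy--Schwarz gives $D\ge G^2/U$ and $B\ge G^2/U$. As $\delta<0$ and $q\delta=2-q$,
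\[
D+\delta A\ge D-\delta B-\frac{q-2}{2t}G\ge(1-\delta)\frac{G^2}U-\frac{q-2}{2t}G.
\]
Inserting this into \eqref{eq:LamD} and using \eqref{eq:kG} proves \eqref{eq:harnack}.

Inequality \eqref{eq:CR} is a Cram\'er--Rao bound; see \cite{wy25} for related ones. We use Stam's isoperimetric inequality \cite{stam,carlen}: a probability density $\rho$ on $\R^d$ with finite variance, finite entropy and $\sqrt\rho\in H^1(\R^d)$ satisfies
\[
4\,e^{2H(\rho)/d}\int\|\nabla\sqrt\rho\|^2dx\ge2\pi ed.
\]
Take $\rho=\phi_t^q/U$. It is bounded and has finite variance, so its entropy is finite. Jensen's inequality gives $(1-q)\av\ell\le\log\langle\phi_t^{1-q}\rangle=-\log U$. Therefore
\[
H(\rho)=\log U-q\av\ell\le h_q(\phi_t)\le H(\phi_t)\le\frac d2\log\frac{2\pi e(V+2dt)}{d}.
\]
The last two steps use the monotonicity of R\'enyi entropy in its order and the Gaussian maximum-entropy bound. Thus $4G/U\ge d^2/(V+2dt)$, and \eqref{eq:kG} gives \eqref{eq:CR}.
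\end{proof}

\section{Waiting Time of Tsallis Entropy Power Along Heat Flow}\label{sec:wait}

Both upper bounds on the waiting time will follow from the inequality
\begin{equation}\label{eq:key}
\Lambda\ge\frac{m+1}{1+m\kappa}.
\end{equation}
Indeed, at any time when \eqref{eq:key} holds, \eqref{eq:ratio} and Corollary~\ref{cor:gain} give
\begin{equation}\label{eq:quant}
\frac{d}{dt}\frac1{I_q(\phi_t)}\ge\frac{e^{m\kappa}}{1+m\kappa}\,\frac{d}{dt}\frac1{I_q(p_t)}.
\end{equation}
This implies \eqref{eq:comp}, with strict inequality when $\kappa>0$.

It is convenient to use the variable
\[
z=\frac{(m+1)\kappa}{1+m\kappa}\in[0,1),\qquad\text{for which}\qquad 1-z=\frac{1-\kappa}{1+m\kappa}.
\]
In this variable, \eqref{eq:key} reads $m+1-\Lambda\le mz$.

\begin{lemma}\label{lem:near}
For every $q>1$, inequality \eqref{eq:key} holds whenever
\begin{equation}\label{eq:near}
\frac z{(1-z)^2}\le\frac{qd}2(m+1)^2.
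\end{equation}
If $q\ge3$, then it holds whenever $\kappa\le\frac12$.
\end{lemma}

\begin{proof}
We have $\frac\kappa{1-\kappa}=\frac z{(m+1)(1-z)}$ and $\frac{q-1}q=\frac{2m}{qd}$. Since $R\ge0$, \eqref{eq:Lamk} gives
\[
m+1-\Lambda\le mz\cdot\frac{2z}{qd\,(m+1)^2(1-z)^2},
\]
which proves the first claim. If $q\ge3$, then $m\ge1$. For $\kappa\le\frac12$ we then have
\[
\frac z{(1-z)^2}=\frac{(m+1)\kappa(1+m\kappa)}{(1-\kappa)^2}\le(m+1)(m+2)\le\frac32(m+1)^2,
\]
so \eqref{eq:near} holds.
\end{proof}

\paragraph{The range $1<q\le3$}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $s$ and $z_q\in(0,\frac23]$ be as in Proposition~\ref{prop:sos}. If $z\ge z_q$, that proposition gives \eqref{eq:key}.

Suppose that $z\le z_q$. We have $1-z_q=(5s-1)/(1+3s)$ and
\[
(5s-1)-(1+\delta)=(3s-1)(2-s)\ge0.
\]
Consequently,
\[
\frac z{(1-z)^2}\le\frac{z_q}{(1-z_q)^2}=\frac{2(1-\delta)}{(5s-1)^2}\le\frac{2(1-\delta)}{(1+\delta)^2}=q(q-1).
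\]
On the other hand, $d\ge1$ and $m+1\ge(q+1)/2$, so
\[
\frac{qd}2(m+1)^2\ge\frac{q(q+1)^2}8=q(q-1)+\frac{q(q-3)^2}8.
\]
Thus \eqref{eq:near} holds, and Lemma~\ref{lem:near} gives \eqref{eq:key} in this case too.

So \eqref{eq:quant} holds for all $t>0$. This proves \eqref{eq:comp}, with strict inequality unless $\phi_0$ is a point mass. In the strict case, Example~\ref{ex:kernel} shows that the bracket in \eqref{eq:N2} is negative on $[t_*,\infty)$. By continuity it is also negative slightly before $t_*$, so $\tau_{q,\mu}(\phi_0)<t_*$. Point masses have waiting time $t_*$ by the same example.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stam}]
Apply \eqref{eq:comp} with initial measure $\phi_r\,dx$ and integrate over $(\varepsilon,t)$. As $\varepsilon\to0$, we have $I_q(\phi_{r+\varepsilon})\to I_q(\phi_r)$ and $1/I_q(p_\varepsilon)\to0$.
\end{proof}

\paragraph{The range $q>3$, upper bounds}

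\begin{proof}[Proof of Theorem~\ref{thm:large}, parts (i) and (ii)]
By Lemma~\ref{lem:W} and Corollary~\ref{cor:gain}, $\kappa(t)\to0$ as $t\to\infty$. Lemma~\ref{lem:near} then gives \eqref{eq:comp} for all large $t$. With \eqref{eq:N2} and Example~\ref{ex:kernel}, this proves (i).

For (ii), put $\beta=V/(2dt)$. The assumption on $t$ says that $\beta\le d/(10q)$. By Lemma~\ref{lem:near}, we may assume $\kappa>\frac12$. From $e^{-qV/(4t)}\le W\le e^{-m\kappa}$ we get
\[
\frac12<\kappa\le\frac q{q-1}\beta\le\frac32\beta,
\]
so $\beta>\frac13$. This has two consequences. First, $m>d\ge10q\beta>10$. Second, by \eqref{eq:CR},
\[
\frac1{1-\kappa}\le q(1+\beta)<4q\beta\le\frac{2d}5.
\]
Now \eqref{eq:harnack} gives
\[
\Lambda\ge m-\frac25d(q-2)>\frac m5>2>\frac{m+1}{1+m\kappa}.
\]
Hence \eqref{eq:key} and \eqref{eq:comp} hold. The right side of \eqref{eq:comp} is positive, so $\frac{d^2}{dt^2}S_q(\phi_t)=\frac d{dt}I_q(\phi_t)<0$.
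\end{proof}

\paragraph{The range $q>3$, the example}
We place a density that violates concavity in one coordinate, and Gaussians in the others. The Gaussians must be wide enough that their combined effect does not restore concavity. A variance of order $d$ in each coordinate suffices, which explains the factor $d^2$.

\begin{proof}[Proof of Theorem~\ref{thm:large}, part (iii) and \eqref{eq:twosided}]
On the line we use the profile $|x|^{3/2}$ from \cite[Proposition 16]{sun}. For $0<\varepsilon\le1$, let
\[
r=(x^2+\varepsilon^2)^{1/2},\qquad u=r^{3/2}e^{-x^2},\qquad\text{so that}\qquad \frac{u_x}u=\frac{3x}{2r^2}-2x.
\]
On $|x|\le1$ the quantity $\eta=r^2+\varepsilon^2/r^2$ is at most $3$, and uniformly in $\varepsilon$,
\[
u^2=r^3(1+O(\eta)),\qquad \frac{u_x^2}{u^2}=\frac{9}{4r^2}(1+O(\eta)),\qquad \frac{u_{xx}}u=\frac3{4r^2}(1+O(\eta)).
\]
Moreover $\int_{-1}^1r^{-1}dx=2\log(1/\varepsilon)+O(1)$ and $\int_{-1}^1\eta r^{-1}dx=O(1)$. The region $|x|\ge1$ contributes $O(1)$ to $D$ and $A$. Therefore
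\[
D+\delta A=\frac98(1+3\delta)\log\frac1\varepsilon+O(1).
\]
Since $\delta<-\frac13$, we can fix $\varepsilon=\varepsilon(q)$ for which this is negative.

Let $\psi_0$ be the probability density proportional to $u^{2/q}$. It is positive and Schwartz, so its heat flow $\psi_t$ tends to $\psi_0$ in the Schwartz class as $t\to0$. For the function $\psi_t^{q/2}$, the chain rule gives
\[
D+\delta A=\frac{q^2}4\int\Big[\psi_t^{q-2}(\partial_x^2\psi_t)^2+\frac{q-2}2\,\psi_t^{q-3}(\partial_x\psi_t)^2\,\partial_x^2\psi_t\Big]dx.
\]
This is continuous at $t=0$ because $q>3$. By \eqref{eq:sun}, the function $U_1(t)=\int\psi_t^qdx$ has $U_1''(t_0)<0$ for some $t_0=t_0(q)>0$.

In dimension $d$, take the product of $\psi_0$ with the $(d-1)$-dimensional heat kernel at time $Ld$, where $L>0$; the second factor is omitted if $d=1$. Along the flow of this product,
\[
U(t)=c\,U_1(t)\,(t+Ld)^{-n},\qquad n=\frac{(d-1)(q-1)}2,
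\]
with $c>0$. Since $n+1\le qd/2$,
\[
\frac{(t_0+Ld)^n}c\,U''(t_0)\le U_1''(t_0)+\frac qL|U_1'(t_0)|+\frac{q^2}{4L^2}U_1(t_0).
\]
Fix $L=L(q)$ so that the right side is negative. This choice does not depend on $d$. The product density has variance
\[
\Var(\psi_0)+2Ld(d-1)\le C_qd^2,\qquad C_q:=\Var(\psi_0)+2L.
\]

Finally, let $\phi_0$ be its image under $x\mapsto\lambda x$, where $\lambda^2=V/(C_qd^2)$. Then $\Var(\phi_0)\le V$, and $U(t)$ is replaced by $\lambda^{-2m}U(t/\lambda^2)$. So $\frac{d^2}{dt^2}S_q(\phi_t)>0$ at $t=\lambda^2t_0=c_qV/d^2$, where $c_q=t_0/C_q$. This proves (iii).

At that time the bracket in \eqref{eq:N2} is positive for every $\mu>0$, so $\tau_{q,\mu}(\phi_0)\ge c_qV/d^2$. Together with the point mass, this gives the lower bound in \eqref{eq:twosided}. The upper bound follows from (ii), \eqref{eq:N2} and Example~\ref{ex:kernel}.
\end{proof}

\begin{remark}[Small initial data]
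For $1<q<3$, \cite[Theorem 5]{sun} gives zero waiting time when $\int\phi_0^qdx$ lies below a threshold, and that threshold tends to zero as $q\uparrow3$. By \eqref{eq:N2} and \eqref{eq:ratio}, concavity at a given time means $\mu U\le2\Lambda$. Since $U\le\int\phi_0^qdx$, Proposition~\ref{prop:sos} extends the statement to $q=3$, with threshold $8(2d+1)/(9\mu)$. No positive threshold exists for $q>3$, because the densities just constructed have $\int\phi_0^qdx\to0$ as $V\to\infty$.
\end{remark}

\begin{remark}[The range $0<q\le1$]\label{rem:smallq}
Here, with $S_1=H$, Jensen's inequality gives $N_{q,\mu}(\phi_t)\ge N_{q,\mu}(p_t)$. The right side grows faster than linearly if $q<1$, or if $q=1$ and $\mu>2$. In these cases $N_{q,\mu}(\phi_t)$ cannot be finite and concave on any half-line. The remaining case, $q=1$ and $\mu\le2$, is covered by Costa's theorem.
\end{remark}

\section{Conclusion}\label{sec:concl}

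Among indices $q>1$, the Tsallis entropy power has a waiting time for concavity that is uniform over all initial measures exactly when $q\le3$. In that range the optimal time is $t_*$, and point masses are the only extremizers. For $q>3$ the same time works for data of small variance, and for large variance $V$ the worst waiting time is of order $V/d^2$, with constants depending on $q$. Both results come from balancing the second derivative of $U$ against the deficit in Young's inequality. The identity that links the two also gives the optimal exponent $1/q$ in Theorem~\ref{thm:renyi}.

Two questions are left open. The first is the best constant in front of $V/d^2$, including its dependence on $q$. The second is whether the comparison \eqref{eq:comp} has an analogue on the manifolds considered in \cite{wy26}. Our proof uses the explicit Gaussian kernel in \eqref{eq:cum}, so that case would need a substitute for the fourth-order identity.

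\end{document}
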